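# De-randomizing Forward Sampling: Polylogarithmic Seeds for Bounded-Connectivity Bayesian Network Queries and Polynomial-Width Oblivious Read-c Branching Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward sampling spends fresh random bits at every node of a Bayesian network. We show that polylogarithmically many bits suffice whenever each node has at most a constant number $c$ of directed paths to the set of query variables. For a network of size $N$ with explicit tables, an explicit generator with seed length $O(\log^{c+3}(N/\epsilon))$ preserves the probability of the query up to absolute error $\epsilon$. The generator does not depend on the network. Tree-width, depth, indegree, cardinalities and probabilities are otherwise unrestricted.

The result rests on a new theorem in pseudorandomness. For constant $c$, oblivious branching programs of width $w$ that read each of $n$ bits at most $c$ times, in an unknown order, are fooled with seed length $O(\log^c n\cdot\log(n/\epsilon)\cdot\log(nw/\epsilon))$. For arbitrary polynomial width, the best published bound was $\tilde O(n^{1-1/2^{c-1}})$, and it required the order to be known. For polynomial width and inverse polynomial error, our seed length remains $n^{o(1)}$ for all $c=o(\log n)$. For $c=2$ we also remove obliviousness: syntactically read-twice programs of polynomial size are fooled with inverse polynomial error by $O(\log^8 n)$ bits.

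*Keywords:* Approximate Inference, Forward Sampling, Bayesian Networks, De-randomization, Pseudorandom Generators, Branching Programs.

## 1. Introduction

Marginal probabilities in a Bayesian network can be approximated with small absolute error by forward sampling [14]. In his parameterized analysis of approximate inference, Kwisthout [17] asked when this can be done without randomness. He proposed to stretch a short seed into bits of limited independence, run the sampler on them, and enumerate the seeds. This approach leaves the sampler unchanged, and one list of bit strings would serve for many networks.

Some restriction on the network is needed, since de-randomizing all networks of indegree two in polynomial time would prove $\mathsf P=\mathsf{BPP}$. One of the parameters in [17] is the *connectivity*, the maximum number of directed paths between two nodes. It appears there only in intractability results. We show that it makes the de-randomization approach work, with polylogarithmic seeds, provided that we count all paths from a node to the query variables.

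If a node has $c$ such paths, a sampler with little memory can recompute it $c$ times, reading its random bits again on each occasion. The sampler is then an oblivious *read-$c$ branching program*. The width of this program grows with the network, even when all tables have constant size. Polylogarithmic seeds for read-once programs of polynomial width go back to Nisan [18], and Forbes and Kelley [11] obtained them for unknown reading orders. Already for $c=2$, however, the published generators for polynomial width need about $\sqrt n$ bits or more [3, 12, 15].

In this paper we obtain polylogarithmic seeds for every constant $c$, for polynomial width and unknown order. We start from the decomposition of Forbes and Kelley, applied to the order in which variables are read for the *last* time. Each error term then involves a prefix of the program. Its square is an average over pairs of runs of this prefix, and the two runs can be carried out side by side. Every variable that is still unfinished has been read at most $c-1$ times, so induction applies. The squaring step is in the spirit of Babai, Nisan and Szegedy [2] and Viola [22].

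A program that chooses its reading order adaptively cannot be run side by side with a copy of itself. For $c=2$ we overcome this with a second argument, which turns moderate accuracy on pieces of the program into high accuracy on the whole.

Section 2 contains preliminaries, and Section 3 proves the two main theorems. We discuss earlier work in Section 4.1, and derive the generators and their consequences for inference in Section 4.2. Section 5 concludes.

## 2. Preliminaries

Logarithms are to base two. Throughout, $n\ge2$ and $0<\epsilon\le1/2$.

### 2.1. Bayesian networks

A Bayesian network $\mathcal B$ consists of a directed acyclic graph $\mathbf G$ on discrete variables and, for each variable, a table of rational probabilities conditioned on its parents. Tables are written out in full. The size $N$ of the network therefore bounds the number of nodes, the cardinalities, and the number of entries in each table.

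Hypothesis variables are denoted by $\mathbf H$ and evidence variables by $\mathbf E$, and we put $\mathbf Q=\mathbf H\cup\mathbf E$. The *query connectivity* is the maximum, over all nodes $V$, of the number of directed paths that start in $V$ and end in $\mathbf Q$. Paths of length zero are counted. It is at most $|\mathbf Q|$ times the connectivity as defined in [17].

**Example 1.** Take a cubic expander graph. Create a root for every edge and, for every vertex, a node whose parents are its three edges. Combine the latter nodes by a binary tree into one query node. The query connectivity is two, and the tree-width is linear in the number of nodes.

Our results hold for a wider class, which contains both bounded query connectivity and bounded tree-width. Its definition resembles node splitting [7], except that copies retain their parents.

**Definition 2.1 (unfolding).** A *$c$-fold unfolding* of $\mathbf G$ for $\mathbf Q$ is a directed acyclic graph $\mathbf G'$ whose nodes are copies of nodes of $\mathbf G$, such that:

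1. every node has at most $c$ copies, and every node in $\mathbf Q$ has at least one;
2. the parents of a copy of $V$ consist of exactly one copy of each parent of $V$.

We call $(\mathcal B,\mathbf Q)$ *$(c,W)$-unfoldable* if the moralization of some such $\mathbf G'$ has a tree decomposition in which each bag has at most $W$ joint value assignments.

For instance, let $c$ networks of bounded tree-width and cardinality share their roots, which they may use in unrelated ways. Giving each network its own copy of the roots yields a $c$-fold unfolding with constant $W$, for every $\mathbf Q$.

### 2.2. Approximation

We consider the following problems from [17].

**AA-MProb**
**Input:** A network $\mathcal B$, an assignment $\mathbf h$ to $\mathbf H$, and $\epsilon$.
**Output:** A number within $\epsilon$ of $\Pr(\mathbf h)$.

**AA-CProb**
**Input:** As above, together with an assignment $\mathbf e$ to $\mathbf E$ of positive probability.
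**Output:** A number within $\epsilon$ of $\Pr(\mathbf h\mid\mathbf e)$.

RA-CProb is the variant of the second problem with relative error $\epsilon$.

Forward sampling with precision $b$ gives each node $V$ its own block of $b$ bits, interpreted as a number $\xi_V\in[0,1)$. In topological order, $V$ takes the first value whose cumulative probability, given the values of its parents, exceeds $\xi_V$. With uniform bits, each table entry is reproduced up to $2^{-b}$. Coupling node by node shows that the sample is within total variation distance $N^22^{-b}/2$ of the distribution of $\mathcal B$.

### 2.3. Branching programs

We write bits as signs in $\{-1,1\}$.

**Definition 2.2 (oblivious program).** An *oblivious read-$c$ program of width $w$* is a sequence $M_1,\dots,M_m$ of real $w\times w$ matrices, each of which is constant or a function of one input variable, such that:

1. each variable is read by at most $c$ matrices;
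2. on every input, all entries of every interval product $M_s\cdots M_t$ lie in $[-1,1]$.

The program computes a designated entry of $M_1\cdots M_m$.

Ordinary deterministic oblivious programs are the case in which every row contains a single one and is otherwise zero.

**Definition 2.3 (read-twice program).** A *branching program* is a directed acyclic graph with a source and with sinks labelled $0$ or $1$. Every non-sink node tests a variable and has one outgoing edge for each outcome. The program is *syntactically read-twice* if no directed path tests a variable more than twice. Its *size* is the number of nodes plus edges.

In Definition 2.3 the reading order may depend on the input. Both classes are closed under fixing variables.

### 2.4. De-randomization

We identify $F:\{-1,1\}^n\to\mathbb R$ with its multilinear polynomial $\sum_A\hat F(A)x^A$, where $x^A=\prod_{i\in A}x_i$. Its part of degree less than $k$ is $F^{<k}$. For $x\in[-1,1]^n$, the notation $y\sim x$ means that $y$ consists of independent signs with means $x_i$. Thus $F(x)=\mathbb E_{y\sim x}F(y)$, and $F(0)$ is the mean of $F$ on uniform inputs.

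A generator *$\epsilon$-fools* $F$ if its output $Y$ on a uniform seed satisfies $|\mathbb EF(Y)-F(0)|\le\epsilon$. It is *explicit* if it runs in time polynomial in $n$ and the seed length.

A random sign vector $D$ is *$K$-wise independent* if every set of at most $K$ coordinates is uniform. Such a vector can be generated explicitly from $O(K\log n)$ bits [1]. For $0<\beta<1$, the number $F(\beta D)$ is the mean of $F$ after each coordinate of $D$ is flipped independently with probability $(1-\beta)/2$. This is known as *bounded independence plus noise* [13].

We use Parseval's identity and two standard inequalities.

* *Hypercontractivity* [19, Chapter 9]. Let $D$ be uniform and $p\ge2$. If $\beta^2\le1/(p-1)$, then $\|f(\beta D)\|_p\le\|f(D)\|_2$. If $f$ has degree at most $j$, then $\|f(D)\|_4\le3^{j/2}\|f(D)\|_2$.
* *Finner's inequality* [10]. Let $g_1,\dots,g_m$ be nonnegative functions of independent random variables, each of which is an argument of at most two of the functions. Then $\mathbb E\prod_jg_j\le\prod_j\|g_j\|_2$.

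The noise can be removed by the polarizing walk of Chattopadhyay, Hatami, Hosseini and Lovett. We include their short argument.

**Lemma 2.4** ([5]). *Let $\mathcal F$ be a class of functions $\{-1,1\}^n\to[-1,1]$ that is closed under fixing variables. Let $D$ have uniform coordinates, and suppose that $|\mathbb EF(\beta D)-F(0)|\le\delta$ for all $F\in\mathcal F$. Take independent copies $D^1,\dots,D^r$, and put*

$$a^0=0,\qquad a^t_i=a^{t-1}_i+\beta\,(1-|a^{t-1}_i|)\,D^t_i .$$

*Then $\operatorname{sign}(a^r)$, with $\operatorname{sign}(0)=1$, fools every $F\in\mathcal F$ with error at most $r\delta+n\exp(-\beta^2r/8)$.*

*Proof.* Given $a\in[-1,1]^n$, fix each variable $i$ independently to $\operatorname{sign}(a_i)$ with probability $|a_i|$. This gives a random $F'\in\mathcal F$ with $\mathbb EF'(x)=F\big((a_i+(1-|a_i|)x_i)_i\big)$. Hence each step changes $\mathbb EF(a^t)$ by at most $\delta$.

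With $\sigma=\operatorname{sign}(a_i^{t-1})$ we have $1-|a^t_i|\le(1-|a_i^{t-1}|)(1-\sigma\beta D^t_i)$. Since $(\sqrt{1+\beta}+\sqrt{1-\beta})/2\le1-\beta^2/8$, it follows that

$$\mathbb E(1-|a^r_i|)\le\mathbb E\sqrt{1-|a_i^r|}\le\exp(-\beta^2r/8).$$

Finally, $y\sim a$ differs from $\operatorname{sign}(a)$ with probability at most $\sum_i(1-|a_i|)/2$. Therefore $|F(a)-F(\operatorname{sign}a)|\le\sum_i(1-|a_i|)$. □

## 3. Bounded independence plus noise with repeated reads

### 3.1. Oblivious programs

Fix $n$ and $0<\beta<1$. Let $\operatorname{err}(c,w,K)$ be the supremum of $|\mathbb EF(\beta D)-F(0)|$ over all oblivious read-$c$ programs $F$ of width $w$ on at most $n$ variables, and all $K$-wise independent $D$. A read-$0$ program is constant, so $\operatorname{err}(0,w,K)=0$. The following lemma removes one read.

**Lemma 3.1.** *For integers $c,k\ge1$ and $K\ge2k$,*

$$\operatorname{err}(c,w,K)\le nw\beta^k\sqrt{1+n^{2k}\operatorname{err}(c-1,w^2,K-2k)} .$$

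*Proof.* Discard the variables that $F$ never reads, and number the others in the order of their last reads. For a given $i$, write an input as $y=(u,z)$, where $u=(y_1,\dots,y_i)$ and $z$ contains the remaining variables. Cutting the matrix product just after the last read of $y_i$ gives

$$F(u,z)=\sum_{a=1}^wP_{i,a}(u,z)\,G_{i,a}(z),\qquad |P_{i,a}|,\,|G_{i,a}|\le1 .$$

The suffix $G_{i,a}$ does not read $u$. The prefix $P_{i,a}$ reads each variable of $z$ at most $c-1$ times.

Let $\mathcal A_i$ be the family of $k$-subsets of $\{1,\dots,i\}$ that contain $i$. For $A\in\mathcal A_i$ put

$$P_{i,a,A}(z)=\mathbb E_u\big[u^AP_{i,a}(u,z)\big],$$

where $u$ is uniform. Grouping the monomials of degree at least $k$ by their $k$-th smallest variable gives, on $\{-1,1\}^n$,

$$F(y)-F^{<k}(y)=\sum_{i,a}\ \sum_{A\in\mathcal A_i}y^A\,P_{i,a,A}(y_{>i})\,G_{i,a}(y_{>i}).$$

We have $\mathbb EF^{<k}(\beta D)=F(0)$. Average the identity over $y\sim\beta D$. For fixed $i$, averaging over the first $i$ coordinates replaces $y^A$ by $\beta^kD^A$. Using $|G_{i,a}|\le1$ and Cauchy–Schwarz, we obtain

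$$|\mathbb EF(\beta D)-F(0)|\le\beta^k\sum_{i,a}\Bigg(\mathbb E_D\,\mathbb E_{z\sim\beta D_{>i}}\Big(\sum_{A\in\mathcal A_i}D^AP_{i,a,A}(z)\Big)^2\Bigg)^{1/2}.\tag{1}$$

Fix $i$ and $a$, and omit them from the notation. For independent uniform $u,u'$,

$$P_A(z)P_{A'}(z)=\mathbb E_{u,u'}\big[u^A\,u'^{A'}R^{u,u'}(z)\big],\qquad R^{u,u'}(z)=P(u,z)P(u',z).$$

For fixed $u,u'$, the function $R^{u,u'}$ is computed by the Kronecker products $M_s(u,z)\otimes M_s(u',z)$, where $s$ runs over the prefix. Each of them is constant or reads the same single variable of $z$ as $M_s$. Their interval products are Kronecker products of interval products, and so have entries in $[-1,1]$. Thus $R^{u,u'}$ is an oblivious read-$(c-1)$ program of width $w^2$.

Conditional on the at most $2k$ coordinates $D_{A\cup A'}$, the vector $D_{>i}$ is $(K-2k)$-wise independent. Write $\delta=\operatorname{err}(c-1,w^2,K-2k)$, and let $\Gamma_{A,A'}$ be the mean of $P_AP_{A'}$ on uniform $z$. Then the conditional expectation of $P_A(z)P_{A'}(z)$ given $D_{A\cup A'}$ is within $\delta$ of $\Gamma_{A,A'}$. The second moment in (1) is therefore at most

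$$\sum_{A,A'}\mathbb E[D^AD^{A'}]\,\Gamma_{A,A'}+|\mathcal A_i|^2\delta=\sum_A\Gamma_{A,A}+|\mathcal A_i|^2\delta\le1+n^{2k}\delta .$$

The last step is Parseval's identity in $u$, for each fixed $z$. The sum in (1) has at most $nw$ terms. □

**Theorem 3.2.** *Let $c\ge1$ and $0<\beta<1$, and put*

$$k=\Big\lceil\frac{\log(2nw/\epsilon)}{\log(1/\beta)}\Big\rceil,\qquad g=2+\Big\lceil\frac{2\log n}{\log(1/\beta)}\Big\rceil .$$

*If $D$ is $3kg^{c-1}$-wise independent, then $|\mathbb EF(\beta D)-F(0)|\le\epsilon$ for every oblivious read-$c$ program $F$ of width $w$ on $n$ variables.*

*Proof.* We prove by induction on $c\ge0$ that, for all positive integers $w,k$ with $2nw\beta^k\le1$,

$$K\ge2k\sum_{j=0}^{c-1}g^j\quad\Longrightarrow\quad\operatorname{err}(c,w,K)\le2nw\beta^k .$$

The case $c=0$ is trivial. For $c\ge1$, observe that

$$2nw^2\beta^{gk}\le(2nw\beta^k)^2\,\beta^{(g-2)k}\le n^{-2k}\le1 .$$

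The induction hypothesis thus applies to $w^2$, $gk$ and $K-2k$, and gives $\operatorname{err}(c-1,w^2,K-2k)\le n^{-2k}$. By Lemma 3.1, $\operatorname{err}(c,w,K)\le\sqrt2\,nw\beta^k$, which completes the induction. Since $g\ge3$, we have $2k\sum_{j<c}g^j\le3kg^{c-1}$. □

### 3.2. Adaptive read-twice programs

In an adaptive program, the runs on $(u,z)$ and $(u',z)$ may read $z$ in different orders. Their product is then read-twice again, so we must use induction on the number of variables. A direct use of the argument above would demand far more accuracy at each level of this induction.

We avoid that loss by cutting the prefix into pieces, each of which contains only a few of the $k$ selected variables. An error in a piece is then magnified only by the selected variables in that piece. Cutting a program along a trace is standard in lower bounds [4]. Chen, Lyu, Tal and Wu [6] extended the analysis of Forbes and Kelley to adaptive read-once programs.

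**Theorem 3.3.** *Let $\ell=\lceil\log n\rceil$ and $0<\beta\le1/(16\sqrt\ell)$. There is $K=O(\ell^4\log(nS_0/\epsilon))$ such that $|\mathbb EF(\beta D)-F(0)|\le\epsilon$ for every $K$-wise independent $D$ and every syntactically read-twice program $F$ of size at most $S_0$ on $n$ variables.*

*Proof.* **Step 1: normal form and parameters.** We allow missing edges, which mean rejection, and use a single accepting sink. Call a program on a variable set $I$ *graded* if its nodes carry vectors $\gamma_v\in\{0,1,2\}^I$ such that $\gamma$ is $0$ at the source, $\gamma$ is $2$ everywhere at the sink, and an edge testing variable $i$ raises coordinate $i$ by one and changes nothing else. Write $\gamma_e$ for the vector at the head of an edge $e$.

Every nonconstant read-twice program can be graded with size $O(nS_0)$. To see this, merge the accepting sinks and keep only the nodes on paths from the source to that sink. Let $\gamma_v(i)$ be the largest number of tests of $i$ on a path from the source to $v$, and set it to $2$ at the sink. Make up the deficit on each edge by inserting at most $2n$ dummy tests.

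Choose $S=O(n^2S_0/\epsilon)$ such that $S\ge1/\epsilon$ and $S$ is at least $2^\ell$ times the graded size. Set

$$\kappa=2\lceil\log(2S)\rceil,\quad k=12\kappa\ell^2,\quad m_0=\frac{2k}{\kappa}+4,\quad\eta=(n+1)^{-2\kappa},\quad K=2k(m_0+2).$$

Fix a $K$-wise independent $D$, and put $x=\beta D$. All norms below are over $D$ unless stated otherwise. Define $\Delta_F=F(x)-F^{<k}(x)$.

For $0\le h\le\ell$, let $\mathcal C_h$ consist of the constants $0$ and $1$ and the graded programs of size at most $S/2^h$ on at most $2^h$ of the variables. Let

$$\delta_h=\sup_{F\in\mathcal C_h}\|\Delta_F\|_4 .$$

Clearly $\delta_0=0$. Since $\mathbb EF^{<k}(x)=F(0)$, it suffices to prove $\delta_\ell\le\epsilon$. In Steps 2–5 we fix a nonconstant $F\in\mathcal C_h$, with $h\ge1$, and show that

$$\|\Delta_F\|_4\le2^{-k}+2\,(S\delta_{h-1}/\eta)^{1-1/(2\ell)} .\tag{2}$$

**Step 2: traces.** For a set $B$ of variables, call an edge $e$ *$B$-special* if at least one of the following holds:

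* $e$ tests a variable of $B$, and $\sum_{i\in B}\gamma_e(i)$ is a multiple of $\kappa$;
* $\sum_{i\in I}\gamma_e(i)$ is a multiple of $2^{h-1}$.

A *trace* is a sequence $\tau=(e_1,\dots,e_m)$ of edges that occur in this order on a path from the source. Put $U_\tau=\{i:\gamma_{e_m}(i)=2\}$. Let $\mathcal A_\tau$ be the family of $k$-sets $B\subseteq U_\tau$ such that $e_m$ tests a variable of $B$, and $e_1,\dots,e_m$ are exactly the $B$-special edges of a path from the source that passes through $\tau$ and ends with $e_m$.

This condition does not depend on the path chosen. Indeed, being special is a property of the edge, and each relevant multiple is reached at exactly one edge of a path.

We consider only traces with $\mathcal A_\tau\ne\emptyset$. Up to and including $e_m$, a path tests variables of $B$ exactly $2k$ times and has at most $2^{h+1}$ edges. Hence $m\le m_0$, and there are at most $S^{m_0}$ such traces.

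Let $F_\tau$ indicate that the computation passes through $\tau$ and accepts. Take any $A\subseteq I$ with $|A|\ge k$. Each accepting path has a unique edge at which the number of twice-tested variables of $A$ reaches $k$. The path therefore contains exactly one trace $\tau$ with $A\cap U_\tau\in\mathcal A_\tau$. Consequently $F$ is the sum of the $F_\tau$ over these traces. Comparing coefficients gives

$$F(y)-F^{<k}(y)=\sum_\tau\ \sum_{A:\,A\cap U_\tau\in\mathcal A_\tau}\hat F_\tau(A)\,y^A.\tag{3}$$

Fix $\tau$. Write $U=U_\tau$ and $Z=I\setminus U$, and split inputs accordingly as $(u,z)$. Then

$$F_\tau(u,z)=P_1(u,z)\cdots P_m(u,z)\,G(z).$$

Here $P_j$ indicates that the computation started at the head of $e_{j-1}$, or at the source if $j=1$, traverses $e_j$. The factor $G$ indicates acceptance from the head of $e_m$.

By the grading, all paths through piece $j$ test the same sets $U_j\subseteq U$ and $Z_j\subseteq Z$, and $P_j$ depends only on these variables. These sets have the following properties.

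(a) The sets $Z_j$ are pairwise disjoint, and $|Z_j|\le2^{h-1}$.

(b) Each variable of $U$ belongs to at most two of the sets $U_j$.

(c) $|B\cap U_j|\le\kappa$ for all $B\in\mathcal A_\tau$.

Evaluating (3) at $x$, and using $|G|\le1$ as in (1), gives

$$|\Delta_F|\le\sum_\tau\sqrt{Q_\tau},\qquad Q_\tau=\mathbb E_{z\sim x_Z}\Big(\sum_{B\in\mathcal A_\tau}x^B\,\mathbb E_u\Big[u^B\prod_jP_j(u,z)\Big]\Big)^2.\tag{4}$$

**Step 3: the smaller programs.** Put $R_j^{u,u'}(z)=P_j(u,z)P_j(u',z)$. By (a), the expectation over $z$ factorizes:

$$Q_\tau=\sum_{B,B'\in\mathcal A_\tau}x^Bx^{B'}\,\mathbb E_{u,u'}\Big[u^Bu'^{B'}\prod_jR_j^{u,u'}(x)\Big].\tag{5}$$

Fixing $u$ in piece $j$, by deleting and contracting edges, leaves a program whose accepting paths test each variable of $Z_j$ once. Concatenating two such programs shows that $R_j^{u,u'}\in\mathcal C_{h-1}$. Write

$$R_j^{u,u'}(x)=L_j^{u,u'}+\Delta_j^{u,u'},\qquad L_j^{u,u'}=(R_j^{u,u'})^{<k}(x).$$

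Both terms depend on $u,u'$ only through the coordinates in $U_j$.

Call $D$ *good* if $\mathbb E_{u,u'}(\Delta_j^{u,u'})^4\le\eta^4$ for all traces and all their pieces. Each of these conditions is determined by the start of the piece, its last edge, and $e_m$. There are thus at most $S^3$ conditions, and Markov's inequality gives

$$\Pr(D\text{ is not good})\le S^3\delta_{h-1}^4/\eta^4\le(S\delta_{h-1}/\eta)^4.\tag{6}$$

**Step 4: the good event.** Expand (5) as $Q_\tau=\sum_{J\subseteq\{1,\dots,m\}}T_J$, where $T_J$ uses $\Delta_j$ for $j\in J$ and $L_j$ for $j\notin J$.

Fix $J$ and put $U_J=\bigcup_{j\in J}U_j$. By (c), the set $C=B\cap U_J$ takes at most $(n+1)^{\kappa|J|}$ values as $B$ ranges over $\mathcal A_\tau$. For two such values $C,C'$, and assignments $a,a'$ to $U_J$, define

$$\Phi=\sum_{\substack{B,B'\in\mathcal A_\tau\\ B\cap U_J=C,\ B'\cap U_J=C'}}x^{B\setminus C}x^{B'\setminus C'}\ \mathbb E\Big[u^{B\setminus C}u'^{B'\setminus C'}\prod_{j\notin J}L_j^{u,u'}\ \Big|\ u_{U_J}=a,\ u'_{U_J}=a'\Big].$$

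Then

$$|T_J|\le\sum_{C,C'}\beta^{|C|+|C'|}\ \mathbb E_{a,a'}\Big[|\Phi|\prod_{j\in J}|\Delta_j^{a,a'}|\Big].$$

If $D$ is good, then (b) and Finner's inequality give $\mathbb E_{a,a'}\prod_{j\in J}(\Delta_j^{a,a'})^2\le\eta^{2|J|}$. By Cauchy–Schwarz,

$$|T_J|\,\mathbf 1_{\rm good}\le\eta^{|J|}\sum_{C,C'}\beta^{|C|+|C'|}\big(\mathbb E_{a,a'}\Phi^2\big)^{1/2}.\tag{7}$$

We claim that, for all $C,C',a,a'$,

$$\|\Phi\|_2\le(\sqrt3\,\beta)^{2k-|C|-|C'|}.\tag{8}$$

As a polynomial in $D$, $\Phi$ has degree at most $(m+2)k\le K/2$. In proving (8) we may therefore take $D$ to be uniform.

Let $\Phi^*$ be defined like $\Phi$, with $R_j^{u,u'}(x)$ in place of $L_j^{u,u'}$. By (a), $\Phi$ arises from $\Phi^*$ by deleting the monomials that have at least $k$ variables in some $Z_j$. Hence $\|\Phi\|_2\le\|\Phi^*\|_2$. Moreover, $\Phi^*=\mathbb E_{z\sim x_Z}[\psi\psi']$, where

$$\psi=\sum_{B\in\mathcal A_\tau:\ B\cap U_J=C}x^{B\setminus C}\ \mathbb E\Big[u^{B\setminus C}\prod_{j\notin J}P_j(u,z)\ \Big|\ u_{U_J}=a\Big]$$

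and $\psi'$ is defined in the same way from $C'$ and $a'$.

For fixed $z$, $\psi$ is homogeneous of degree $k-|C|$ in $D_U$. By Parseval's identity its $2$-norm is at most $\beta^{k-|C|}$. By hypercontractivity its $4$-norm is at most $(\sqrt3\beta)^{k-|C|}$. For uniform $D$, the vector $z$ is independent of $D_U$. Thus

$$\|\Phi^*\|_2^2\le\mathbb E_{D,z}[\psi^2\psi'^2]\le(\mathbb E\psi^4)^{1/2}(\mathbb E\psi'^4)^{1/2},$$

which proves (8).

Combining (7) and (8) with the choice of $\eta$ yields

$$\|T_J\mathbf 1_{\rm good}\|_2\le\big(\eta(n+1)^{2\kappa}\big)^{|J|}(\sqrt3\beta)^{2k}=(\sqrt3\beta)^{2k}.$$

Sum over $J$, and use (4) together with $\|\sqrt{Q_\tau}\,\mathbf 1_{\rm good}\|_4=\|Q_\tau\mathbf 1_{\rm good}\|_2^{1/2}$. Since $\sqrt3\beta\le1/8$ and $2S\le2^{\kappa/2}$,

$$\|\Delta_F\mathbf 1_{\rm good}\|_4\le S^{m_0}2^{m_0/2}\,8^{-k}\le2^{k+2\kappa}\,8^{-k}\le2^{-k}.$$

**Step 5: the bad event.** Let $p=8\ell$. Since $p$ is even and $K\ge pk$, the $p$-norm of $F^{<k}(x)$ is the same as for uniform $D$. By hypercontractivity it is at most $1$, so $\|\Delta_F\|_p\le2$. Hölder's inequality and (6) give

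$$\|\Delta_F\mathbf 1_{\rm not\ good}\|_4\le2\Pr(D\text{ is not good})^{1/4-1/p}\le2(S\delta_{h-1}/\eta)^{1-1/(2\ell)}.$$

Together with Step 4, this proves (2).

**Step 6: solving the recurrence.** Suppose that $\delta_{h-1}\le\theta$, where $\theta\ge2^{-k}$. Then (2) implies

$$\delta_h\le\theta+2(S/\eta)\,2^{k/(2\ell)}\theta\le(4S/\eta)\,2^{k/(2\ell)}\theta .$$

Also $\log(4S/\eta)\le\kappa+2\kappa(\ell+1)\le5\kappa\ell$. Starting from $\theta=2^{-k}$ and iterating $\ell$ times, we find

$$\delta_\ell\le2^{-k/2+5\kappa\ell^2}=2^{-\kappa\ell^2}\le1/S\le\epsilon.\qquad\square$$

## 4. Results

### 4.1. Known results

#### 4.1.1. Inference

Dagum and Luby [8] de-randomized approximate inference, in super-polynomial time, for networks of bounded depth and bounded local variance. Shimony and Domshlak [20] proved that conditional inference with unrestricted evidence is hard even when there is at most one directed path between any two nodes.

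Result 19 of [17] asserts that $\{d,\epsilon\}$-AA-MProb is in $\mathsf{XP}$, where $d$ is the indegree. The argument given there is that $(d+1)$-wise independent random numbers suffice for forward sampling. That step fails, even for query connectivity one.

**Example 2.** Let the query node compute the parity of $m$ fair roots by a binary tree. Choose the leading random bits of the roots uniformly among the strings of even parity, and choose all other bits independently. The random numbers are $(m-1)$-wise independent, yet the sampled query value is constant. Its true distribution is uniform.

The assertion itself would imply $\mathsf P=\mathsf{BPP}$, because every Boolean circuit of fan-in two with random inputs is a network with $d=2$. Donselaar [9] studies this connection in detail.

Query connectivity two does not make exact inference or unrestricted relative approximation easy. Satisfiability remains NP-hard with at most three literals per clause and at most three occurrences per variable [21]. Given such a formula, create a fair root for each occurrence, a node for each clause, and, for each variable, a node that checks that its occurrences agree. Take the conjunction of these checks by a binary tree. The output has query connectivity at most two, and it is true with positive probability exactly when the formula is satisfiable.

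#### 4.1.2. Generators

For oblivious read-once programs of polynomial width, Nisan [18] obtained seed length $O(\log^2n)$ for a known order. Forbes and Kelley [11] obtained $O(\log^3n)$ for an unknown order.

For oblivious read-$c$ programs with constant $c\ge2$, Bogdanov, Papakonstantinou and Wan [3] obtained $(1-\Omega(1))n$ for an unknown order. Gurjar and Volk [12] obtained $\tilde O(n^{1-1/2^{c-1}})$ for a known order. The generator of Impagliazzo, Meka and Zuckerman [15] applies to all branching programs of size $S$, and has seed length $S^{1/2+o(1)}$.

### 4.2. New results

#### 4.2.1. Generators

Apply Lemma 2.4 with $r=\lceil8\beta^{-2}\ln(2n/\epsilon)\rceil$ and $\delta=\epsilon/(2r)$. The error is at most $\epsilon$. If $D$ is $K$-wise independent, the seed length is $O(rK\log n)$. When $\beta$ is a power of $1/2$, the walk can be computed exactly in time polynomial in $n$ and $r$, so the generator is explicit.

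For oblivious programs take $\beta=2^{-c}$, and use Theorem 3.2 with error $\delta$. Then

$$r=O(4^c\log(n/\epsilon)),\qquad k=O(\log(nw/\epsilon)),\qquad g\le3\Big(1+\frac{\log n}{c}\Big).$$

Since $\log n\le c\,(1+(\log n)/c)$, we obtain our main result.

**Result 1.** *For all $n,w,\epsilon$ and $c\ge1$, an explicit generator with seed length*

$$2^{O(c)}\Big(1+\frac{\log n}{c}\Big)^{c}\,\log\frac n\epsilon\,\log\frac{nw}{\epsilon}$$

*$\epsilon$-fools all oblivious read-$c$ programs of width $w$ on $n$ variables, in every reading order.*

Suppose that $w$ and $1/\epsilon$ are polynomial in $n$. The seed length is then $O(\log^{c+2}n)$ for constant $c$, and $n^{o(1)}$ for $c=o(\log n)$.

A formula with binary gates and $m$ leaves can be evaluated with a stack of at most $\log m+1$ bits, by always evaluating the larger subformula first. This evaluation is oblivious and visits each leaf once.

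**Corollary 2.** *For constant $c$, formulas of any depth over arbitrary binary gates, in which each of $n$ variables occurs at most $c$ times, are fooled with inverse polynomial error by an explicit generator with seed length $O(\log^{c+2}n)$.*

For adaptive programs, let $\beta$ be the largest power of $1/2$ allowed in Theorem 3.3. Then $r=O(\log n\cdot\log(n/\epsilon))$, and we obtain the following.

**Result 3.** *An explicit generator with seed length $O(\log^6n\cdot\log(n/\epsilon)\cdot\log(nS/\epsilon))$ $\epsilon$-fools all syntactically read-twice programs of size at most $S$ on $n$ variables.*

#### 4.2.2. Forward sampling

We now express the forward sampler as an oblivious program. The program is used only in the analysis.

**Lemma 4.1.** *Let $(\mathcal B,\mathbf Q)$ be $(c,W)$-unfoldable, and fix an assignment to $\mathbf Q$. The indicator that forward sampling with precision $b$ produces this assignment is computed by an oblivious read-$c$ program of width at most $2^bW^{\log(cN)+1}$.*

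*Proof.* Take a tree decomposition as in Definition 2.1. After removing redundant bags, it has at most $cN$ bags. We convert it to a path decomposition in the standard way [16]. Remove a bag that leaves components of at most half the size, treat the components recursively, concatenate the results, and add the removed bag to every bag. In the resulting decomposition $X_1,\dots,X_t$, each bag is a union of at most $\log(cN)+1$ original bags. Put $X_0=X_{t+1}=\emptyset$.

A copy and its parents form a clique in the moralization. Assign each copy to one bag that contains this clique.

A state of the program consists of values for the copies in the current bag and a buffer of at most $b$ bits. The constant matrix leading from $X_{j-1}$ to $X_j$ has entry $1$ when two assignments agree on $X_{j-1}\cap X_j$, and $0$ otherwise.

At bag $X_j$, the program *tests* each copy assigned to it. For a copy of $V$, it reads the $b$ bits of $\xi_V$ into the buffer. It then clears the buffer, and retains the state only if the copy has the value that the sampler would choose from $\xi_V$ and the values of the copy's parents. If $V\in\mathbf Q$, this must also be the prescribed value. All matrices have entries $0$ and $1$, and we pad them with zeros to a common size. Each bit is read at most $c$ times.

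An entry of an interval product counts the state sequences between two given states. We show that there is at most one. Every copy keeps a single value for as long as it is present. The values of copies that are present in either end state are given. Any other copy that occurs both enters and leaves within the interval, so its entire test lies in the interval. Its value is therefore determined by the input and by the values of its parents. Induction in topological order determines all values. The buffer is determined by the first state and the input. Hence condition 2 of Definition 2.2 holds.

The full product counts the assignments to $\mathbf G'$ that pass all tests. By the same induction, such an assignment must give every copy the value that the sampler gives to its original. It passes exactly when the sample agrees with the prescribed assignment to $\mathbf Q$. □

Choose $b=\lceil\log(N^2/\epsilon)\rceil$, so that finite precision contributes error at most $\epsilon/2$. The sampler uses at most $n=Nb$ bits. With $L=\log(N/\epsilon)$, we have $\log(n/\epsilon)=O(L)$ and $\log w=O(L+\log W\cdot\log(cN))$. We apply Result 1 with error $\epsilon/2$.

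**Result 4.** *There is an explicit generator, depending only on $N,c,W$ and $\epsilon$, with seed length*

$$s=2^{O(c)}\,(1+L/c)^c\,L^2\log(2W),\qquad L=\log(N/\epsilon),$$

*that has the following property. For every network $\mathcal B$ of size at most $N$, and every $\mathbf Q$ such that $(\mathcal B,\mathbf Q)$ is $(c,W)$-unfoldable, forward sampling on the output of the generator produces each assignment to $\mathbf Q$ with a probability within $\epsilon$ of its true probability.*

Neither the unfolding nor its tree decomposition has to be found.

Now suppose that the query connectivity is at most $c$. Regard each directed path that ends in $\mathbf Q$ as a copy of its first node, and let its parents be its backward extensions by one arc. This is a $c$-fold unfolding in which every node has at most one child. The sets consisting of a copy and its parents are the bags of a tree decomposition of its moralization. We may thus take $W$ to be the size of the largest table, which is at most $N$.

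**Corollary 5.** *For query connectivity at most a constant $c$, forward sampling with absolute error $\epsilon$ needs only $O(\log^{c+3}(N/\epsilon))$ random bits. If all tables have constant size, $O(\log^{c+2}(N/\epsilon))$ bits suffice.*

Enumerating all seeds gives deterministic estimates. Suppose that the estimates of $\Pr(\mathbf h,\mathbf e)$ and $\Pr(\mathbf e)$ both have error at most $\delta\le\Pr(\mathbf e)/4$. Their ratio then differs from $\Pr(\mathbf h\mid\mathbf e)$ by at most

$$\frac{2\delta}{\Pr(\mathbf e)-\delta}\le\frac{8\delta}{3\Pr(\mathbf e)} .$$

An unfolding for $\mathbf H\cup\mathbf E$ is also one for $\mathbf E$. Taking $\delta=\epsilon\alpha/4$, with $\alpha$ as below, therefore de-randomizes rejection sampling.

**Corollary 6.** *Fix $c$. Suppose that $(\mathcal B,\mathbf H\cup\mathbf E)$ is $(c,W)$-unfoldable with $W$ bounded by a fixed polynomial in $N$. Given a lower bound $0<\alpha\le\Pr(\mathbf e)$, AA-CProb can be solved deterministically in time $2^{O(\log^{c+3}(N/(\epsilon\alpha)))}$. The same bound holds for RA-CProb, given $0<\alpha\le\Pr(\mathbf h,\mathbf e)$, and for AA-MProb with $\alpha=1$.*

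### 4.3. Overview

Table 1 compares our seed lengths with the best published bounds known to us.

| Model | Earlier seed length | This paper |
|---|---|---|
| Oblivious read-once, unknown order | $O(\log^3n)$ [11] | $O(\log^3n)$ (1) |
| Oblivious read-$c$, known order | $\tilde O(n^{1-1/2^{c-1}})$ [12] | $O(\log^{c+2}n)$ (1) |
| Oblivious read-$c$, unknown order | $(1-\Omega(1))n$ [3]; $(nw)^{1/2+o(1)}$ [15] | $O(\log^{c+2}n)$ (1) |
| Oblivious read-$o(\log n)$, unknown order | $(nw)^{1/2+o(1)}$ [15] | $n^{o(1)}$ (1) |
| Read-$c$ formulas, arbitrary binary gates | $n^{1/2+o(1)}$ [15] | $O(\log^{c+2}n)$ (2) |
| Syntactically read-twice, size $S$ | $S^{1/2+o(1)}$ [15] | $O(\log^8n)$ (3) |
| Forward sampling, query connectivity $c$ | – | $O(\log^{c+3}N)$ (5) |

Table 1: Seed lengths for constant $c\ge2$, polynomial width or size, and inverse polynomial error. Numbers in parentheses refer to Section 4.2.

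## 5. Conclusion

We have shown that bounded independence plus noise fools oblivious programs that read their input a bounded number of times, with only a logarithmic dependence on the width. It also fools syntactically read-twice programs with adaptive reading orders. For Bayesian networks, this gives a valid form of the de-randomization proposed in [17]. One explicit list of bit strings, of quasi-polynomial length, serves all networks of a given size and constant query connectivity, whatever their tree-width and their probabilities.

The seeds are polylogarithmic rather than logarithmic, so these results do not establish membership in $\mathsf{XP}$ or $\mathsf{FPT}$. Two questions arise from the proofs. The first is whether the exponent of $\log n$ in Result 1 can be made independent of $c$. Its growth comes from the factor $n^{2k}$ in Lemma 3.1. The second is whether polylogarithmic seeds exist for adaptive read-$c$ programs with $c\ge3$. Two runs of a prefix can together read a variable $2(c-1)$ times, which exceeds $c$ in those cases, so the induction in Theorem 3.3 no longer closes.
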